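# Volume and Entropy from Random Points

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the volume of an unknown convex body in $\mathbb R^d$, and of the entropy of an unknown log-concave density, from independent samples. Learning the distribution itself takes exponentially many samples, and Eldan showed that polynomially many do not determine the volume. We prove that the sample complexity of volume estimation is $\exp(\tilde\Theta(\sqrt d))$. For log-concave densities, the optimal entropy error with $\exp(d^a)$ samples is $d^{1-a+o(1)}$ for every $0<a<1$. Polynomially many samples achieve error $\varepsilon d$ for every fixed $\varepsilon>0$. Our estimators select among finitely many densities, which are built by smoothing optimal transport maps.

## 1 Introduction

In the random point model, a learner receives $n$ independent points from an unknown distribution on $\mathbb R^d$ and has no other access to it. The task considered here is to estimate the differential entropy. For the uniform distribution on a convex body, this is the logarithm of the volume. In general, it is the smallest logarithmic loss that any density model can achieve, and hence the benchmark for generative modelling and compression.

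This task has an extensive theory in fixed dimension, but much less is known when $d$ grows. Answering a question of Lovász, Eldan (2011) proved that approximating the volume within a constant factor requires $\exp(d^c)$ points, for a small constant $c>0$. To our knowledge, no upper bound of the form $\exp(o(d))$ was known. With polynomially many points, the best guarantee we know of for log-concave entropy is an error of order $d$, obtained from the covariance matrix.

We determine the exponents for both problems. For convex bodies, $\exp(O(\sqrt d\log d))$ points give the volume within a factor $1+o(1)$. With $\exp(\sqrt d/16)$ points, it cannot be approximated even within a factor $e^{c\sqrt d}$. For log-concave densities, we prove a lower bound of order $d/\log n$ on the error, and we match it up to a factor $d^{o(1)}$. In particular, for every fixed $\varepsilon$, polynomially many samples suffice to learn any log-concave density to within $\varepsilon$ nats per dimension. These results concern sample complexity, and we do not claim efficient algorithms.

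Section 3 describes the model and the estimator, and Section 4 states the guarantees. Sections 5 and 6 treat the two functionals. Section 7 lists open questions, and the appendix proves the lemmas.

## 2 Related work

In fixed dimension, optimal rates are known for the volume of a convex body (Baldin and Reiß, 2016). Entropy estimation over smoothness classes is studied by Han et al. (2020) and Jiao et al. (2018). Log-concave density estimation is studied by Kim and Samworth (2016) and by Kur et al. (2019). The latter show that fixed accuracy requires exponentially many samples, even for uniform distributions on convex bodies. Our upper bound therefore separates estimating the volume from learning the body.

For a log-concave density with covariance $\Sigma$, the entropy is $\frac12\log\det\Sigma+O(d)$. This is equivalent to the slicing conjecture (Bobkov and Madiman, 2011), proved by Klartag and Lehec (2025) using a bound of Guan. A recent preprint gives the sharp constant (OpenAI, 2026). The covariance cannot give error $o(d)$, since a cube and a Gaussian can share it. Our proofs do not use these results.

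Several of our tools have precedents. Klivans et al. (2008) use Hermite truncation to learn convex sets from $d^{O(\sqrt d)}$ labelled Gaussian examples. We apply it to transport maps. The deletion of a Poisson family of caps, which underlies our lower bounds, is Eldan's idea. The dilation argument in Lemma 12 goes back to Cover and Zhang (1994). Lemma 9 starts from an integration of the twice differentiated Monge–Ampère equation, as in Kolesnikov (2013). The symmetry of third derivatives plays a similar role, for moment maps, in the proof of the sharp thin-shell inequality presented by Chen and Klartag (2026).

## 3 The Random Point Model

Let $\mathcal L_d$ be the class of log-concave densities on $\mathbb R^d$, and let $\mathcal K_d\subset\mathcal L_d$ consist of the uniform densities on convex bodies. Write $h(f)=-\int f\log f$, or $h(X)$ when $X\sim f$. For a class $\mathcal F$, let $R(\mathcal F,n)$ be the infimum of those $r$ for which some estimator based on $n$ points satisfies
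$$\mathbb P_f\big(|\hat h-h(f)|\le r\big)\ge 2/3\qquad\text{for all }f\in\mathcal F .$$

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $d$ exceeds an absolute constant. We write $|K|$ for volume, $B$ for the unit ball, and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. A law is *isotropic* if it has mean zero and identity covariance.

The vectors $G,Z$ are standard Gaussian, with density $\gamma$. The Ornstein–Uhlenbeck semigroup is
$$P_\tau F(x)=\mathbb E F\big(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,Z\big).$$
It preserves Gaussian means, multiplies Hermite polynomials of degree $j$ by $e^{-\tau j}$, and satisfies $\nabla P_\tau=e^{-\tau}P_\tau\nabla$.

Every $f\in\mathcal L_d$ has a *Brenier map* $T=\nabla\varphi$, with $\varphi$ convex and $T(G)\sim f$. Let $H$ be the density of the absolutely continuous part of $\nabla^2\varphi$. Then (McCann, 1997)
$$f(T(x))\det H(x)=\gamma(x)\quad\text{for almost every }x. \tag{1}$$

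### 3.1 The Cover Selection Algorithm

The estimator whitens the data and then selects from a finite family $\mathcal Q$ of densities. The family depends only on the dimension and the target accuracy.

> **Algorithm 1: Cover Selection**
>
> **Inputs:** $\mathcal Q$, a tolerance $\xi$, and (for volume) a number $M$.
>
> 1. Compute the sample mean $\hat m$ and covariance $\hat\Sigma$ of the first $n_0=\lceil Cd^2/\xi^2\rceil$ points.
> 2. Apply $x\mapsto\hat\Sigma^{-1/2}(x-\hat m)$ to the other $n_1$ points, obtaining $\hat X_1,\dots,\hat X_{n_1}$.
> 3. *For volume:* set $a_q=\frac1{n_1}\sum_i q(\hat X_i)$ and discard each $q$ with $\|q\|_\infty>2Ma_q$. Let $\hat h_0=-\log\max a_q$ over the remaining $q$, or $0$ if none remains.
> 4. *For entropy:* let $\hat h_0=\min_q\frac1{n_1}\sum_i-\log q(\hat X_i)$. Let $\hat f$ be a minimiser, mapped back to the original coordinates.
>
> **Output:** $\hat h=\hat h_0+\frac12\log\det\hat\Sigma$.

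## 4 Performance Analysis

We first say what the algorithm needs from its family.

**Definition 1 (Covers).** A finite family of bounded densities is an *$M$-inner cover* if, for every convex body with $\frac12B\subset K\subset 2dB$, some member satisfies
$$\int_Kq\ge1-d^{-2},\qquad \|q\|_\infty\le M/|K|.$$
A finite family of log-concave densities $e^{-U}$, each with $|\nabla U(x)|\le\varepsilon^{-4}(3\sqrt d+|x|)$, is an *$\varepsilon$-outer cover* if, for every isotropic log-concave $X$, some member satisfies
$$\mathbb EU(X)\le h(X)+C\varepsilon d .$$

**Lemma 1 (Selection).** Each of the following holds with probability at least $2/3$.

1. If $f\in\mathcal K_d$, $\mathcal Q$ is an $M$-inner cover, $\xi=1/4$ and $n_1\ge CMd^4\log(2|\mathcal Q|)$, then $|\hat h-h(f)|\le1/d$.
2. If $f\in\mathcal L_d$, $\mathcal Q$ is an $\varepsilon$-outer cover with $\varepsilon\le1/2$, $\xi=\varepsilon^5$ and $n_1\ge C\varepsilon^{-10}\log(2|\mathcal Q|)$, then both $|\hat h-h(f)|$ and $\mathrm{KL}(f\|\hat f)$ are at most $C\varepsilon d$.

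Our covers have one member for each cell of the next partition.

**Lemma 2 (Cells).** Let $\tau,r>0$, $0<\theta<1$ and $k=\lceil\tau^{-1}\log(4/\theta)\rceil$. The maps $T:\mathbb R^d\to\mathbb R^d$ with $\|T(G)\|_2\le r$ can be split into $N$ cells, where
$$\log N\le d(d+1)^k\log(9/\theta),$$
so that $\|P_\tau T(G)-P_\tau T'(G)\|_2\le\theta r$ whenever $T,T'$ share a cell.

**Theorem 3 (Main result).**

- (a) If $n\ge\exp(C\sqrt d\log d)$, then $R(\mathcal K_d,n)\le1/d$.
- (b) If $d\le n\le\exp(\sqrt d/16)$, then $R(\mathcal K_d,n)\ge cd/\log n$.
- (c) Let $0<\varepsilon\le1/2$ and $k(\varepsilon)=\varepsilon^{-1}\exp\big(C\sqrt{\log(1/\varepsilon)}\big)$. If $n\ge d^{k(\varepsilon)}$, then $R(\mathcal L_d,n)\le\varepsilon d$. Moreover, with probability at least $2/3$, the algorithm returns a log-concave $\hat f$ with $\mathrm{KL}(f\|\hat f)\le\varepsilon d$.
- (d) If $d\le n\le\exp(d/240)$, then $R(\mathcal L_d,n)\ge cd/\log n$.

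**Corollary 4 (Sample complexity).** The least number $n^*$ of random points that determines the volume of every convex body within a factor $2$, with probability $2/3$, satisfies
$$\sqrt d/16\le\log n^*\le C\sqrt d\log d .$$
For fixed $\varepsilon$, polynomially many points determine $|K|^{1/d}$ within a factor $e^\varepsilon$.

**Corollary 5 (Error exponents).** Fix $0<a<1$ and let $n=\lceil\exp(d^a)\rceil$. As $d\to\infty$,
$$R(\mathcal L_d,n)=d^{1-a+o(1)}.$$
The same formula holds for $\mathcal K_d$ when $a<1/2$. When $a>1/2$, eventually $R(\mathcal K_d,n)\le1/d$.

*Proof of Theorem 3.* Part (a) follows from Lemma 1 and the cover of Theorem 6 below. Part (c) follows from Lemma 1 and the cover of Theorem 13, after replacing $\varepsilon$ by $\varepsilon/C$. Factors polynomial in $d/\varepsilon$ are absorbed into $d^{k(\varepsilon)}$. Parts (b) and (d) are Theorems 8 and 14. ∎

*Proof of Corollaries 4 and 5.* The error $R$ is non-increasing in $n$, and $\mathcal K_d\subset\mathcal L_d$. Corollary 4 thus follows from (a)–(c). For Corollary 5, let $\ell=\log n/\log d$ and apply (c) with $\varepsilon=\ell^{-1}e^{C\sqrt{\log\ell}}=d^{-a+o(1)}$. The other assertions follow from (a), (b) and (d). ∎

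## 5 The Volume Functional

### 5.1 Upper Bound

Smoothing the Brenier map of a convex body keeps its values inside the body and raises the density by at most a factor $e^{2\tau d}$. The threshold $\sqrt d$ comes from balancing this factor against the Hermite degree, which is about $1/\tau$.

**Theorem 6 (Inner cover).** There is an $M$-inner cover with both $M$ and $\log|\mathcal Q|$ at most $\exp(C\sqrt d\log d)$.

*Proof.* Let $T$ be the Brenier map of a convex body $K$, and let $\Psi=P_\tau T$. By convexity, $\Psi$ takes values in $K$. It is smooth, and its Jacobian is symmetric with $\nabla\Psi\succeq e^{-\tau}P_\tau H\succ0$. Hence $\Psi$ is injective. By (1) and the concavity of $\log\det$,
$$\log\det\nabla\Psi\ge-\tau d+\log|K|+P_\tau\log\gamma .$$
Also,
$$P_\tau\log\gamma(x)-\log\gamma(x)=\tfrac12(1-e^{-2\tau})(|x|^2-d)\ge-\tau d .$$
The density of $\Psi(G)$ at $\Psi(x)$ therefore satisfies
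$$\gamma(x)/\det\nabla\Psi(x)\le e^{2\tau d}/|K|. \tag{2}$$

Apply Lemma 2 with $\tau=(\log d)/\sqrt d$, $r=2d$ and $\theta=d^{-5}/2$. Then $k=O(\sqrt d)$, and the Brenier maps partition the bodies with $\frac12B\subset K\subset2dB$ into cells. In each nonempty cell, choose a body $K'$ whose volume is at least half the supremum over the cell. Let $\Psi'$ be its smoothed map and let $\lambda=1/(2d)$. Put the density $q$ of $(1-\lambda)\Psi'(G)$ into $\mathcal Q$.

Let $K$ be any body in this cell. Since $(1-\lambda)^d\ge1/2$, inequality (2) gives $\|q\|_\infty\le4e^{2\tau d}/|K|$. Since $(1-\lambda)K+\frac\lambda2B\subset K$, Markov's inequality gives
$$\int_{K^c}q\le\mathbb P\big(|\Psi'(G)-\Psi(G)|>\lambda/2\big)\le16d^{-6}\le d^{-2}.$$
We may thus take $M=4e^{2\tau d}$. ∎

### 5.2 Lower Bound

Fix $d\le n\le e^{d/240}$ and set $\beta=60\log n$, so that $8\le\beta\le d/4$. A *profile* is a function $\psi(r)=(r/s(r))^b$ with $\psi(1)\le d/16$, where $b\ge\beta$ and $s:[0,1]\to(0,\infty)$ is continuous, concave and non-increasing. Define
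$$v_\psi=\int_Be^{-\psi(|x|)}dx,\qquad f_\psi(x)=v_\psi^{-1}e^{-\psi(|x|)}\mathbf 1_B(x).$$

**Lemma 7 (Hidden body).** For every profile $\psi$, there is a random convex body $K$ such that $\big|\log|K|-\log v_\psi\big|\le1/n$ with probability at least $1-n^{-2}$. The law of $n$ uniform points in $K$, averaged over $K$, is within total variation $9/n$ of $f_\psi^{\otimes n}$.

We use the following two-point bound. Suppose that two priors on $\mathcal F$ give sample laws within total variation $1/4$. Suppose also that, under prior $j$, we have $|h(f)-h_j|\le1/n$ with probability at least $1-n^{-2}$. Then
$$R(\mathcal F,n)\ge|h_1-h_2|/2-1/n. \tag{3}$$
Indeed, a more accurate estimator would give two disjoint events, each of probability at least $2/3-n^{-2}$ under its own prior.

**Theorem 8 (Volume lower bound).** If $d\le n\le e^{\sqrt d/16}$, then $R(\mathcal K_d,n)\ge cd/\log n$.

*Proof.* We construct two profiles that differ by a constant on a shell containing almost all the mass. Let $A=d/(4\beta)$ and $r_0=e^{-1/\beta}$. The first profile is $\psi_1(r)=Ar^{2\beta}$, with $b=2\beta$ and $s$ constant. For the second, take $b=\beta$ and
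$$s(r)=\big(2Ar_0^\beta\cosh t\big)^{-1/\beta},\qquad t=\max\{0,\beta\log(r/r_0)\}\in[0,1].$$
This function is continuously differentiable and is constant on $[0,r_0]$. On $(r_0,1]$,
$$s'=-\frac{s\tanh t}{r}\le0,\qquad s''=\frac{s}{r^2}\Big(\tanh^2t+\tanh t-\frac{\beta}{\cosh^2t}\Big)\le0 .$$
The resulting function is
$$\psi_2(r)=\begin{cases}2Ar_0^\beta r^\beta,&r\le r_0,\\ \psi_1(r)+Ae^{-2},&r\ge r_0.\end{cases}$$
Both $\psi_j(1)$ are at most $2A\le d/16$, so both functions are profiles. Both also satisfy $r\psi_j'(r)\le d/2$.

Under $f_{\psi_j}$, the variable $u=-\log|X|$ has density proportional to $\exp(-du-\psi_j(e^{-u}))$ on $[0,\infty)$. Its logarithmic derivative is at most $-d/2$, so
$$\mathbb P(u>y)\le e^{-dy/2}. \tag{4}$$
In particular, $\mathbb P(|X|<r_0)\le e^{-d/(2\beta)}\le n^{-2}$.

The two densities are proportional on $\{|x|\ge r_0\}$. Hence their $n$-fold products are within total variation $1/n$, and
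$$\log v_{\psi_1}-\log v_{\psi_2}\ge Ae^{-2}-2n^{-2}.$$
The two random bodies of Lemma 7 thus give sample laws within total variation $19/n$. Now apply (3). ∎

## 6 The Entropy Functional

### 6.1 Upper Bound

Call an isotropic law $e^{-V}$ *regular* if $V$ is smooth and $\alpha_1I\preceq\nabla^2V\preceq\alpha_2I$ for some $\alpha_1,\alpha_2>0$. By Caffarelli's regularity and contraction theorems (1992, 2000), its Brenier map is smooth and $\alpha_2^{-1/2}I\preceq H\preceq\alpha_1^{-1/2}I$. None of our bounds depends on $\alpha_1$ or $\alpha_2$.

In the next four lemmas, $X=T(G)$ is regular, $p\ge2$ is an integer, $L=e^{9p}$, and $\Phi$ is any smooth function with $0\preceq\nabla^2\Phi\preceq I$.

**Lemma 9 (Jacobian moments).** $\mathbb E\operatorname{tr}H(G)^p\le e^{3p^2/2}d$.

Jensen's inequality gives $\mathbb E\Phi(P_\tau T(G))\le\mathbb E\Phi(X)$. The next lemma reverses it. The correction is proportional to $\tau$, rather than $\sqrt\tau$, and this is what yields the optimal exponent.

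**Lemma 10 (Reverse Jensen).** For $0<\tau\le1$,
$$\mathbb E\Phi(X)\le\mathbb E\Phi\big(P_\tau T(G)+L\tau G\big)+e^{-p^2}d .$$

**Lemma 11 (Gaussian comparison).** $\mathbb E\Phi(G)\le\mathbb E\Phi(LX)+e^{-p^2}d$.

For $0<\sigma\le1$, let $Y=X+\sigma Z$ with $Z$ independent of $X$, and let $e^{-U_\sigma}$ be its density. Then
$$0\preceq\nabla^2U_\sigma\preceq\sigma^{-2}I,\qquad\mathbb EU_\sigma(X)\le h(Y),\qquad|\nabla U_\sigma(x)|\le\sigma^{-2}(3\sqrt d+|x|). \tag{5}$$
The first statement holds because convolution preserves log-concavity and $\nabla^2U_\sigma(y)=\sigma^{-2}I-\sigma^{-4}\operatorname{Cov}(X\mid Y=y)$. The second is Jensen's inequality. For the third, use $\nabla U_\sigma(Y)=\mathbb E[Z\mid Y]/\sigma$ to get $|\nabla U_\sigma(0)|\le\sqrt d/\sigma+\sigma^{-2}\|Y\|_2$.

**Lemma 12 (Small noise).** $h(X+\sigma Z)\le h(X)+C\sqrt\sigma\,d$.

**Theorem 13 (Outer cover).** For $0<\varepsilon\le1/2$, there is an $\varepsilon$-outer cover with $\log|\mathcal Q|\le d^{k(\varepsilon)}$.

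*Proof.* Set
$$\sigma=\varepsilon^2,\qquad p=\Big\lceil\sqrt{5\log(1/\varepsilon)}\Big\rceil,\qquad L=e^{9p},\qquad\tau=\varepsilon/L^2,$$
so that $\sigma^{-2}e^{-p^2}\le\varepsilon$. Partition the regular laws by Lemma 2, with $r=\sqrt d$ and $\theta=\varepsilon^5$. The degree $k$ is at most $\varepsilon^{-1}\exp(C\sqrt{\log(1/\varepsilon)})$, which gives the claimed size.

In each nonempty cell, choose $X'=T'(G)$ so that the entropy of $Y'=X'+\sigma Z$ is within $\varepsilon d$ of its infimum over the cell. The infimum is finite because $h(Y')\ge h(\sigma Z)$. Let $e^{-W}$ be the density of $Y'$. Put into $\mathcal Q$ the density $e^{-U}$, where
$$U(x)=W\big(x/(1+\varepsilon)\big)+d\log(1+\varepsilon).$$
It satisfies the required gradient bound by (5).

Let $X=T(G)$ be in the same cell, and write $\Psi=P_\tau T(G)$ and $\Psi'=P_\tau T'(G)$. Lemma 10 and convexity give
$$\mathbb EW\Big(\frac X{1+\varepsilon}\Big)\le\mathbb EW\Big(\frac{\Psi+\varepsilon G/L}{1+\varepsilon}\Big)+\varepsilon d\le\frac{\mathbb EW(\Psi)+\varepsilon\,\mathbb EW(G/L)}{1+\varepsilon}+\varepsilon d .$$
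By Lemma 11 for $X'$ and by (5),
$$\mathbb EW(G/L)\le\mathbb EW(X')+\varepsilon d\le h(Y')+\varepsilon d .$$
Next, $\|\Psi-\Psi'\|_2\le\varepsilon^5\sqrt d$ and $\|\nabla W(\Psi')\|_2\le4\sigma^{-2}\sqrt d$. Taylor's theorem and Jensen's inequality give
$$\mathbb EW(\Psi)\le\mathbb EW(\Psi')+5\varepsilon d\le\mathbb EW(X')+5\varepsilon d\le h(Y')+5\varepsilon d .$$
Combining these bounds with the choice of $X'$ and Lemma 12,
$$\mathbb EU(X)\le h(Y')+7\varepsilon d\le h(X+\sigma Z)+8\varepsilon d\le h(X)+C\varepsilon d .$$

It remains to remove regularity. Given an isotropic log-concave $X$, convolve its density with $N(0,I/j)$, multiply by $e^{-|x|^2/(2j)}$, normalise and make the result isotropic. This gives regular laws $X_j\to X$ in quadratic Wasserstein distance. Since $\mathcal Q$ is finite, one $U$ serves infinitely many $j$. It has at most quadratic growth, so $\mathbb EU(X_j)\to\mathbb EU(X)$. Finally, $\limsup h(X_j)\le h(X)$ by lower semicontinuity of $\mathrm{KL}(\cdot\|\gamma)$. ∎

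### 6.2 Lower Bound

**Theorem 14 (Entropy lower bound).** If $d\le n\le e^{d/240}$, then $R(\mathcal L_d,n)\ge cd/\log n$.

*Proof.* Take the profile $\psi_1(r)=Ar^{2\beta}$, with $A=d/(4\beta)\ge1$. The density $f_{\psi_1}$ is log-concave. Inequality (4) still holds, and gives $\mathbb Eu\le2/d$. Therefore
$$h(f_{\psi_1})-\log v_{\psi_1}=A\,\mathbb Ee^{-2\beta u}\ge Ae^{-4\beta/d}\ge A/e .$$
Apply (3) to the fixed density $f_{\psi_1}$ and the random body of Lemma 7. ∎

## 7 Conclusions

We showed that estimating the volume of a convex body takes $\exp(\tilde\Theta(\sqrt d))$ random points. For log-concave densities, the optimal entropy error is $d/\log n$ up to a factor $d^{o(1)}$, from polynomial to exponential sample sizes.

Three questions remain. The bounds on $\log n^*$ differ by a factor of order $\log d$, and we do not know which is tight. For fixed $\varepsilon$, our lower bound does not determine the degree of the polynomial in Theorem 3(c). Finally, our covers are very large, and it would be interesting to achieve entropy error $\varepsilon d$ in polynomial time.

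## A Appendix: Proofs

**Proof of Lemma 1.** Unit linear functionals of an isotropic log-concave vector have fourth moments at most $C$. In isotropic coordinates, the sample mean and covariance therefore have mean squared Euclidean and Frobenius errors at most $Cd^2/n_0$. By Markov's inequality and polar decomposition, with probability at least $0.9$ the whitened points have the law of $\hat X=DX+e$. Here $X$ is isotropic and is an affine image of a raw point, $\|D-I\|_{\rm op}\le\xi$, and $|e|\le\xi$. Condition on a first sample with this property. The error of $\hat h$ equals $\hat h_0-h(\hat X)$.

*Part 1.* An isotropic convex body contains $B$ and lies in $(d+1)B$ (Kannan et al., 1995). The support $K$ of $\hat X$ thus satisfies $\frac12B\subset K\subset2dB$.

Let $\eta=d^{-2}$ and $\mu_q=\mathbb Eq(\hat X)=|K|^{-1}\int_Kq$. By Bernstein's inequality, with probability at least $1-2|\mathcal Q|e^{-n_1\eta^2/(6M)}\ge0.9$,
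$$|a_q-\mu_q|\le\eta\max\{\mu_q,\|q\|_\infty/(2M)\}\qquad\text{for all }q .$$
Every retained $q$ then has $a_q\le\mu_q+\eta\max\{\mu_q,a_q\}$, and hence $a_q\le1/((1-\eta)|K|)$. The member given by Definition 1 has $a_q\ge(1-\eta)^2/|K|$, so it is retained. The error is at most $-2\log(1-\eta)\le1/d$.

*Part 2.* The gradient bound gives
$$|U(x)-U(0)|\le\Omega(x):=2\varepsilon^{-4}(d+|x|^2),$$
and $\mathbb E\Omega(\hat X)^2\le C\varepsilon^{-8}d^2$. By symmetrisation and the maximal inequality for Rademacher sums,
$$\mathbb E\max_U\Big|\frac1{n_1}\sum_iU(\hat X_i)-\mathbb EU(\hat X)\Big|\le C\varepsilon^{-4}d\sqrt{\frac{\log(2|\mathcal Q|)}{n_1}} .$$
All deviations are thus at most $\varepsilon d$ with probability at least $0.9$.

Also, $|\mathbb EU(\hat X)-\mathbb EU(X)|\le C\varepsilon^{-4}\xi d$ and $|h(\hat X)-h(X)|\le2\xi d$. So some member has $\mathbb EU(\hat X)\le h(\hat X)+C\varepsilon d$. For every member, $\mathbb EU(\hat X)-h(\hat X)$ is the divergence from the law of $\hat X$ to $e^{-U}$, which is nonnegative and affinely invariant. Both claims follow. ∎

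**Proof of Lemma 2.** Polynomial maps of degree at most $k$ form a subspace of $L^2(\gamma;\mathbb R^d)$ of dimension $D=d\binom{d+k}k\le d(d+1)^k$. Its ball of radius $r$ has a $(\theta r/4)$-net of size at most $(9/\theta)^D$. Assign each $T$ to a net point nearest to its projection. For $T,T'$ in one cell, the degrees up to $k$ contribute at most $\theta r/2$ to the norm of $P_\tau(T-T')$. The higher degrees contribute at most $2re^{-\tau k}\le\theta r/2$. ∎

**Proof of Lemma 7.** Let $\Lambda$ be the measure with density proportional to $|w|^{-d-b}$, normalised so that $\Lambda\{w:\langle w,x\rangle>1\}=|x|^b$. Let $\Pi$ be a Poisson process with intensity $\Lambda$, and set
$$K=\{x\in B:\langle w,x\rangle\le s(|x|)\text{ for all }w\in\Pi\}.$$
The function $s(|x|)$ is concave, and $\Pi$ is almost surely bounded. Hence $K$ is almost surely a convex body.

Let $A_x=\{w:\langle w,x\rangle>s(|x|)\}$, so that $\Lambda(A_x)=\psi(|x|)$. Write $\bar x=x/|x|$. Since $\psi\le d/16$, every $w\in A_x\cap A_y$ satisfies $\langle w,(\bar x+\bar y)/2\rangle>(d/16)^{-1/b}$. Therefore
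$$\Lambda(A_x\cap A_y)\le\omega(x,y):=\frac d{16}\Big|\frac{\bar x+\bar y}2\Big|^b .$$
For $x_1,\dots,x_j\in B$, Bonferroni's inequality now gives
$$\mathbb P(x_1,\dots,x_j\in K)=e^{-\Lambda(\bigcup_iA_{x_i})}\le v_\psi^j\prod_if_\psi(x_i)\,\exp\Big(\sum_{i<l}\omega(x_i,x_l)\Big). \tag{6}$$

Under $f_\psi^{\otimes2}$, the two directions are independent and uniform. Their inner product exceeds $1/2$ with probability at most $e^{-d/8}$. Otherwise, $\omega\le\frac d{16}(3/4)^{\beta/2}\le n^{-7}/16$. Since always $\omega\le d/16$,
$$\mathbb E_{f_\psi^{\otimes2}}(e^\omega-1)\le n^{-7}+e^{-d/16}\le n^{-6}. \tag{7}$$
We have $\mathbb E|K|=v_\psi$, and (6) and (7) give $\operatorname{Var}(|K|/v_\psi)\le n^{-6}$. So the event $\mathcal G=\{\,||K|/v_\psi-1|\le n^{-2}\}$ has probability at least $1-n^{-2}$. This proves the first claim.

Restricted to $\mathcal G$, the joint density of $j$ sample points is at most
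$$(1-n^{-2})^{-j}\prod_if_\psi(x_i)\,\exp\Big(\sum_{i<l}\omega(x_i,x_l)\Big). \tag{8}$$
Let $\mathcal B$ be the event that some pair of sample points has $\omega>n^{-3}$. For such a pair, $e^\omega\le2n^3(e^\omega-1)$. By (8) with $j=2$, (7) and a union bound, $\mathbb P(\mathcal G\cap\mathcal B)\le2/n$.

Outside $\mathcal B$, the bound (8) with $j=n$ is at most $e^{3/n}f_\psi^{\otimes n}$. Thus every event $E$ determined by the sample satisfies
$$\mathbb P(E)\le n^{-2}+2/n+e^{3/n}f_\psi^{\otimes n}(E)\le f_\psi^{\otimes n}(E)+9/n .\qquad∎$$

**Proof of Lemma 9.** All expectations are Gaussian. Let $F=H^p$, $S=\mathbb EF$ and $m=\operatorname{tr}S$. Write $H^{ij}$ for the entries of $H^{-1}$, and $g[x,y]=(x^p-y^p)/(x-y)$, extended by continuity.

*Step 1: an energy bound.* By (1), $\log\det H=V(T)-|x|^2/2+\text{const}$. Define
$$\mathcal Au=\sum_{ij}H^{ij}\partial_{ij}u-\langle(\nabla V)(T),\nabla u\rangle .$$
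Differentiating the equation twice gives, entrywise,
$$\mathcal AH+I=H\,(\nabla^2V)(T)\,H+Q,\qquad Q_{ab}=\operatorname{tr}\big(H^{-1}\partial_aH\,H^{-1}\partial_bH\big).$$
Both matrices on the right are positive semidefinite, the second being a Gram matrix. Hence
$$-\operatorname{tr}(F\,\mathcal AH)\le\operatorname{tr}F. \tag{9}$$

By (1), $\gamma H^{-1}=e^{-V(T)}\operatorname{cof}H$, and the cofactor matrix is divergence-free. Thus $\gamma\mathcal Au=\operatorname{div}(\gamma H^{-1}\nabla u)$. Multiply (9) by $\chi^2$, where $0\le\chi\le1$ is smooth and compactly supported, and integrate by parts:
$$\mathbb E\chi^2\Gamma+2\,\mathbb E\,\chi\sum_{ij}H^{ij}\partial_i\chi\operatorname{tr}(F\partial_jH)\le m,\qquad\Gamma=\sum_{ij}H^{ij}\operatorname{tr}(\partial_iF\,\partial_jH).$$
At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(\lambda_a)$. Then $(\partial_iF)_{ab}=g[\lambda_a,\lambda_b]\varphi_{abi}$, so
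$$\Gamma=\sum_{a,b,i}\frac{g[\lambda_a,\lambda_b]}{\lambda_i}\,\varphi_{abi}^2 .$$
Since $H$ is bounded above and below, the cutoff term is $O\big(\|\nabla\chi\|_\infty(\mathbb E\chi^2\Gamma)^{1/2}\big)$, with a constant independent of $\chi$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ gives $\mathbb E\Gamma\le m$.

*Step 2: symmetry of third derivatives.* Let
$$\mathcal I(F)=\mathbb E\sum_i\operatorname{tr}(\partial_iF\,\partial_i\log F)=p\,\mathbb E\sum_{a,b,i}g[\lambda_a,\lambda_b]\,\frac{\log\lambda_a-\log\lambda_b}{\lambda_a-\lambda_b}\,\varphi_{abi}^2 .$$
Order $\lambda_a,\lambda_b,\lambda_i$ as $x\ge y\ge z$. The function $g[\cdot,\cdot]$ increases in each argument, and the logarithmic quotient is at most $1/z$. So the coefficient of $\varphi_{abi}^2$ in this sum is at most $g[x,y]/z$. This is at most the sum of $g[\lambda_a,\lambda_b]/\lambda_i$ over the three cyclic shifts of $(a,b,i)$. Since $\varphi_{abi}$ is symmetric in its indices,
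$$\mathcal I(F)\le3p\,\mathbb E\Gamma\le3pm .$$

*Step 3: matrix entropy.* Let $\mathcal E=\mathbb E\operatorname{tr}(F\log F)-\operatorname{tr}(S\log S)$. We recall the standard semigroup proof that $\mathcal E\le\frac12\mathcal I(F)$. Differentiating along $P_u$ gives $\mathcal E=\int_0^\infty\mathcal I(P_uF)\,du$. The integrand defining $\mathcal I(F)$ equals $\sum_i\mathcal J(F,\partial_iF)$, where
$$\mathcal J(F,D)=\int_0^\infty\operatorname{tr}\big(D(F+tI)^{-1}D(F+tI)^{-1}\big)\,dt .$$
This function is jointly convex in $F\succ0$ and symmetric $D$ (Lieb, 1973), and it is quadratic in $D$. Hence $\mathcal I(P_uF)\le e^{-2u}\mathcal I(F)$, and
$$\mathcal E\le\tfrac12\mathcal I(F)\le3pm/2 .$$

*Step 4: isotropy.* For a unit vector $v$, Gaussian integration by parts gives $\mathbb E\langle Hv,v\rangle=\mathbb E\langle X,v\rangle\langle G,v\rangle\le1$. Thus $\mathbb EH\preceq I$. The Klein and Golden–Thompson inequalities give
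$$\operatorname{tr}F(\log F-\log S-\log H)\ge\operatorname{tr}F-\operatorname{tr}e^{\log S+\log H}\ge\operatorname{tr}F-\operatorname{tr}(SH).$$
The right side has nonnegative expectation, so $\mathbb E\operatorname{tr}(F\log H)\le\mathcal E$. By Jensen's inequality,
$$m\log(m/d)\le\mathbb E\operatorname{tr}(F\log F)=p\,\mathbb E\operatorname{tr}(F\log H)\le3p^2m/2 .\qquad∎$$

**Proof of Lemma 10.** Let $S_u=P_uT(G)+LuG$ and $J_u=e^{-u}P_uH(G)\succeq0$. Gaussian integration by parts gives
$$\frac{d}{du}\mathbb E\Phi(S_u)=\mathbb E\operatorname{tr}\Big(\nabla^2\Phi(S_u)\,(J_u+LuI)(LI-J_u)\Big).$$
The matrix $(J_u+LuI)(LI-J_u)$ is symmetric. For $u\le1$, an eigenvalue $\lambda$ of $J_u$ contributes
$$(\lambda+Lu)(\lambda-L)_+\le2\lambda^{2p}L^{2-2p}$$
to the trace of its negative part.

Jensen's inequality and Lemma 9 give $\mathbb E\operatorname{tr}J_u^{2p}\le e^{6p^2}d$, while $L^{2p-2}\ge e^{9p^2}$. Since $0\preceq\nabla^2\Phi\preceq I$, the derivative is at least $-2e^{-3p^2}d\ge-e^{-p^2}d$. Integrate over $[0,\tau]$. ∎

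**Proof of Lemma 11.** Let $\bar H=\int_0^\infty e^{-u}P_uH\,du$ and $\kappa=\frac12(\bar HH+H\bar H)$, evaluated at the Gaussian vector that generates $X$. The Gaussian covariance identity states that
$$\operatorname{Cov}(F_1,F_2)=\int_0^\infty e^{-u}\,\mathbb E\langle P_u\nabla F_1,\nabla F_2\rangle\,du .$$
It gives $\mathbb E\kappa=I$. For every smooth $\Theta$ with bounded Hessian, it also gives
$$\mathbb E\langle X,\nabla\Theta(X)\rangle=\mathbb E\operatorname{tr}\big(\kappa\,\nabla^2\Theta(X)\big). \tag{10}$$

For a random matrix $D$, write $N_p(D)=(d^{-1}\mathbb E\operatorname{tr}|D|^p)^{1/p}$. Hölder's inequality, Jensen's inequality and Lemma 9 give $N_p(\kappa)\le N_{2p}(H)^2\le e^{6p}$. Independent centred matrices satisfy (Ricard and Xu, 2016)
$$N_p\Big(\sum_jD_j\Big)^2\le(p-1)\sum_jN_p(D_j)^2 .$$
Take $m=\lceil16pe^{14p}\rceil$ independent copies $(X_j,\kappa_j)$, and let $\bar\kappa$ be the average of the $\kappa_j$. Then $N_p(2(\bar\kappa-I))\le e^{-p}$.

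Let $G$ be independent of these copies, and set $S_t=\sqrt{2t/m}\sum_jX_j+\sqrt{1-t}\,G$. Applying (10) to each $X_j$,
$$\frac d{dt}\mathbb E\Phi(S_t)=\mathbb E\operatorname{tr}\big(\nabla^2\Phi(S_t)(\bar\kappa-\tfrac12I)\big)\ge-\mathbb E\operatorname{tr}(\tfrac12I-\bar\kappa)_+\ge-e^{-p^2}d .$$
The last step uses $(\frac12-x)_+\le|2(x-1)|^p$. Integrating and using convexity,
$$\mathbb E\Phi(G)\le\mathbb E\Phi(S_1)+e^{-p^2}d\le\mathbb E\Phi(\sqrt{2m}\,X)+e^{-p^2}d .$$
Finally, $\sqrt{2m}\le L$, and $r\mapsto\mathbb E\Phi(rX)$ is nondecreasing on $[0,\infty)$ because $X$ is centred. ∎

**Proof of Lemma 12.** Let $p=2+\lceil\sqrt{\log(1/\sigma)}\,\rceil$, $L=e^{9p}$ and $\lambda=\sigma L$. Let $Y=X+\sigma Z$ and
$$\Phi(x)=\mathbb EU_\sigma\Big(\frac{Y+\sigma x}{1+\lambda}\Big).$$
By (5), $0\preceq\nabla^2\Phi\preceq I$. Convexity and (5) also give
$$\mathbb E\Phi(LX)\le\frac{\mathbb EU_\sigma(Y)+\lambda\,\mathbb EU_\sigma(X)}{1+\lambda}\le h(Y).$$
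Take $G$ independent of $Y$. Entropy is at most cross-entropy, so Lemma 11 yields
$$h(Y+\sigma G)-d\log(1+\lambda)\le\mathbb E\Phi(G)\le h(Y)+e^{-p^2}d .$$
Consequently,
$$h(X+\sqrt2\,\sigma Z)-h(X+\sigma Z)\le\big(\sigma e^{9p}+e^{-p^2}\big)d\le C\sqrt\sigma\,d .$$
Sum this bound over the scales $2^{-j/2}\sigma$, $j\ge1$. The lemma follows because $\limsup_{s\to0}h(X+sZ)\le h(X)$, by lower semicontinuity of $\mathrm{KL}(\cdot\|\gamma)$. ∎
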